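# Provable Robust Approximation to Multi-Period Inventory Management with Factor-Based Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inventory problem of See and Sim, in which demands are affine in $N$ sequentially observed random factors whose distribution is only partly known. The model has $T$ periods, backlogging, a lead time, order capacities, and linear costs with no speculative motive. We introduce the nested truncated linear replenishment policy, which is built from $O(T^3)$ affine functions, and prove two results about it.

First, suppose that the factors are independent and that only their means and variances are known. One linear program of polynomial size yields a policy whose worst-case expected total cost is within a factor $O(\log T\log N)$ of the minimax optimum over all non-anticipative policies. The factor does not depend on the costs, capacities, lead time or factor loadings, and it remains valid for martingale difference factors. Truncated linear policies can lose a factor of order $T$.

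Second, suppose that the worst case is taken separately in each period, over a family defined by a convex support and convex moment constraints, with bounded second moments. A policy of our form is then exactly optimal. For a known mean, a covariance bound and a polyhedral support, it is obtained from a semidefinite program of polynomial size.

## 1 Introduction

A firm that replenishes stock over many periods must commit to orders before it knows demand. Its forecasts often come from a time series or factor model. Such a model says how each random shock propagates into future demands and how large its variance is, but it says little else about the distribution. A useful policy should be computable from this information and should come with an assurance that no other policy does much better.

When the distribution is known, such assurances exist. Levi et al. [12, 13] gave 2-approximation algorithms for correlated demands, with and without capacities. Their policies require the conditional distributions of future demands.

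When only moments are known, the natural benchmark is the minimax expected cost, which Scarf [17] determined for one period. Xin and Goldberg [22] studied time consistency in its multi-period version with independent demands. Xin and Goldberg [23] and Leng et al. [11] obtained explicit policies when demand is itself a martingale with bounded support. These analyses use a low-dimensional state, which a general factor model does not have.

Robust optimization avoids the state space by restricting orders to a decision rule; see Ben-Tal et al. [1] and Bertsimas and Thiele [3]. Affine rules are optimal for scalar systems with box uncertainty (Bertsimas, Iancu and Parrilo [2]) and under lattice conditions (Iancu, Sharma and Sviridenko [10]). Recent optimality results under distributional ambiguity concern affine rewards with decomposable constraints (Murthy and Padmanabhan [15]) or unconstrained linear-quadratic control (Nylöf et al. [16]). Zhen, den Hertog and Sim [24] obtained optimal piecewise affine rules by Fourier–Motzkin elimination, but the size of their formulation can grow exponentially.

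See and Sim [18] combined a factor-based demand model, distributional ambiguity, lead times and capacities. They proposed the truncated linear replenishment policy (TLRP) and computed it by minimizing a sum of worst-case bounds on the individual cost terms. The policy performed well in their experiments, but they left the quality of the approximation unquantified. In this paper, we show what a tractable policy can guarantee in their model. Our contributions are as follows.

(a) For independent factors of which only the means and variances are known, we compute in polynomial time a policy within a factor $O(\log T\log N)$ of the minimax expected total cost. The benchmark ranges over all non-anticipative policies, and the implied constant is absolute. To our knowledge, no polylogarithmic guarantee was known for this multi-period version of Scarf's problem.

(b) When the worst case is taken period by period, as in the bounds of [18], we solve the problem exactly over all non-anticipative policies. This holds for families given by a convex support and convex moment constraints, with bounded second moments. The optimal policy has polynomially many parameters, whatever the correlations, lead time and capacities.

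(c) We show that in the setting of (a), the best TLRP can cost $\Omega(T)$ times the optimum, even with one factor, stationary costs and no capacities.

Several ideas in the proofs are borrowed. Pairing lower bounds with upper bounds is Fourier–Motzkin elimination [24]. The shortage that a capacity makes unavoidable is the forced backlog of [13]. Solving difference constraints one variable at a time is due to Dechter, Meiri and Pearl [6]. We also use rounding with alterations [21], a splitting of martingale increments in the manner of Davis [5], and Nemirovski's inequality [8]. The new steps are to assemble the pairs into a policy of polynomial size and to show that scenarios in which a single factor moves determine the minimax cost up to logarithms.

Section 2 describes the inventory model, and Section 3 presents the policy and the two main theorems. Section 4 treats networks and Wasserstein ambiguity. Section 5 compares the policy with the TLRP, and Section 6 concludes.

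**Notations:** A tilde marks a random variable, and bold letters denote vectors. We write $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. The coefficients of an affine function are written as in $D(\boldsymbol z)=D^0+\sum_kD^kz_k$. Asymptotic statements assume $T,N\ge2$.

## 2 Stochastic Inventory Model

There are $T$ periods and a lead time $L<T$. In each period $v\le n=T-L$, the manager orders $x_v\in[0,S_v]$ at unit cost $c_v$, where $S_v=\infty$ is allowed. Unmet demand is backlogged, and the unit holding and backlog costs in period $t$ are $h_t$ and $b_t$.

Demands are arbitrary affine functions of zero mean factors $\tilde{\boldsymbol z}\in\Re^N$. The order $x_v$ may depend on the first $K_v$ factors, where $K_1\le\dots\le K_n$. This covers ARMA demands, forecast updates and advance demand information.

Let $X_v=x_1+\dots+x_v$ and $X_0=0$. Let $D_t(\boldsymbol z)$ be the cumulative demand through period $t$, less the initial inventory and the initial pipeline orders received by then. The net inventory at the end of period $t$ is $X_{(t-L)^+}-D_t(\boldsymbol z)$.

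Put $\bar c_t=c_{t-L}-c_{t-L+1}$ for $t>L$, with $c_{n+1}=0$, and put $\bar c_t=0$ for $t\le L$. Summation by parts shows that the expected cost is $\sum_t\bar c_tD_t^0+\mathrm E(\sum_tf_t)$, where

$$f_t=\max\Big\{(h_t+\bar c_t)\big(X_{(t-L)^+}-D_t\big),\ (b_t-\bar c_t)\big(D_t-X_{(t-L)^+}\big)\Big\}.\tag{1}$$

We assume that there is no speculative motive, that is, $-h_t<\bar c_t<b_t$. Then $f_t\ge0$. We omit the constant $\sum_t\bar c_tD_t^0$, which is common to all policies. When it is nonnegative, restoring it only improves an approximation ratio.

Our proofs use only the following structure, which will also cover networks.

**Definition 1** *A cumulative system has decisions $X_1,\dots,X_n$, where $X_v$ depends on the first $K_v$ factors and $K_1\le\dots\le K_n$. With $X_0=0$, the constraints are*

$$X_v-X_u\le w(u,v),\qquad 0\le u,v\le n.\tag{2}$$

*Here $w$ takes values in $\Re\cup\{\infty\}$, vanishes on the diagonal and satisfies the triangle inequality. There are $T$ cost terms $f_t$, each the maximum of finitely many pieces. Piece $i$ belongs to the term $t(i)$ and has the value*

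$$\ell_i=\alpha_i\epsilon_i\big(X_{v(i)}-D_i(\boldsymbol z)\big),$$

*where $\alpha_i>0$ and $D_i$ is affine. It is an overage piece if $\epsilon_i=1$ and an underage piece if $\epsilon_i=-1$.*

For $0\le u\le n$, let $\mathcal U_u$ be the set of underage pieces $i$ with $v(i)\ge u$ and $w(u,v(i))<\infty$. Let $\mathcal O_u$ be the set of overage pieces $j$ with $v(j)\ge u$ and $w(v(j),u)<\infty$. We require both sets to be nonempty for every $u\ge1$.

The inventory model (1) is a cumulative system with two pieces per term. It has $w(u,v)=S_{u+1}+\dots+S_v$ for $u<v$, and $w(u,v)=0$ otherwise.

A *policy* is any measurable, non-anticipative choice of decisions that satisfies (2). For a known distribution $\mathrm P$, the optimal cost is

$$Z_{STOC}(\mathrm P)=\inf_{\text{policies}}\mathrm E_{\mathrm P}\Big(\sum_tf_t\Big).$$

## 3 Robust Inventory Model

### 3.1 Ambiguous Factors

For a family $\mathcal F$ of distributions, define the minimax cost and the period-wise cost by

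$$Z(\mathcal F)=\inf_{\text{policies}}\ \sup_{\mathrm P\in\mathcal F}\mathrm E_{\mathrm P}\Big(\sum_tf_t\Big),\qquad Z_{PW}(\mathcal F)=\inf_{\text{policies}}\ \sum_t\sup_{\mathrm P\in\mathcal F}\mathrm E_{\mathrm P}(f_t).$$

An undefined expectation counts as $+\infty$. We always have $Z\le Z_{PW}$; see Gorissen and den Hertog [9] on the conservatism of term-by-term worst cases.

We study the minimax cost for two families. The standard deviations of the factors are absorbed into the loadings.

- The family $\mathcal I$ consists of all distributions with independent factors of mean zero and variance one.
- The family $\mathcal M$ consists of all distributions with $\mathrm E(\tilde z_k\mid\tilde z_1,\dots,\tilde z_{k-1})=0$ and $\mathrm E(\tilde z_k^2)\le1$ for every $k$.

The family $\mathcal M$ contains $\mathcal I$. It restricts only unconditional variances, so it allows volatility to cluster.

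We study the period-wise cost under the following assumption.

**Assumption C:** The family $\mathcal F$ is nonempty, convex and weakly closed, and its second moments are uniformly bounded. Moreover, if the law of $\tilde{\boldsymbol z}$ is in $\mathcal F$ and $\tilde a$ is any finitely valued random variable defined jointly with $\tilde{\boldsymbol z}$, then the law of $\mathrm E(\tilde{\boldsymbol z}\mid\tilde a)$ is in $\mathcal F$.

By Jensen's inequality, Assumption C holds for a nonempty family defined by a closed convex support, a zero mean, a covariance bound, and any further upper bounds on expectations of finite nonnegative convex functions. Mean absolute deviations are of this kind. So are the bounds on $\mathrm E\exp(\boldsymbol\theta'\tilde{\boldsymbol z})$ that directional deviations provide.

### 3.2 Nested Truncated Linear Replenishment Policy

For $i\in\mathcal U_u$ and $j\in\mathcal O_u$, define the shifted demands

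$$D_{ui}=D_i-w(u,v(i)),\qquad D_{uj}=D_j+w(v(j),u).$$

For a piece $i$ of either kind, put

$$\ell_{ui}(x,\boldsymbol z)=\alpha_i\epsilon_i\big(x-D_{ui}(\boldsymbol z)\big).$$

This is the part of the cost that later decisions cannot avoid once $X_u=x$.

A *link* is a triple $e=(u,i,j)$ with $u\ge1$, $i\in\mathcal U_u$ and $j\in\mathcal O_u$. It represents the conflict, at decision $u$, between one possible shortage and one possible surplus. It has two *ends*, $(e,i)$ and $(e,j)$. For each $i\in\mathcal U_0\cup\mathcal O_0$, we also include a *root link* $e=(0,i)$ with the single end $(e,i)$. We write $i\in e$ when $(e,i)$ is an end, and we say that this end belongs to the term $t(i)$.

Each link $e=(u,i,j)$ is given an affine function $A_e$ of the first $K_u$ factors. For root links, $A_e\equiv0$.

**Definition 2** *The nested truncated linear replenishment policy (NTLRP) with parameters $A=(A_e)$ uses the targets*

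$$Y_v(\boldsymbol z)=\max_{i\in\mathcal U_v}\ \min_{j\in\mathcal O_v}A_{(v,i,j)}(\boldsymbol z)$$

*and sets, for $v=1,\dots,n$,*

$$X_v=\min\Big\{\max\Big\{Y_v,\ \max_{u<v}\big(X_u-w(v,u)\big)\Big\},\ \min_{u<v}\big(X_u+w(u,v)\big)\Big\}.\tag{3}$$

In the inventory model there are $O(T^3)$ links, and (3) reads

$$x_v=\min\big\{\max\{Y_v(\boldsymbol z)-X_{v-1},0\},\ S_v\big\}.$$

Thus the NTLRP is a capacitated base-stock policy whose level depends on the observed factors. Unlike the TLRP, it takes earlier truncations into account through $X_{v-1}$.

For each end $(e,i)$ of a link at decision $u$, and for each term $t$, define

$$g_{ei}(\boldsymbol z)=\ell_{ui}(A_e(\boldsymbol z),\boldsymbol z),\qquad G_t(\boldsymbol z)=\max_{(e,i):\,t(i)=t}g_{ei}(\boldsymbol z).$$

Each $g_{ei}$ is affine in $\boldsymbol z$, with coefficients that are affine in $A$. Let $M\ge3$ bound the number of ends in any term. In the inventory model we may take $M=4T^2$.

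**Proposition 1**

*(a) Under any policy, $\ell_i\ge\ell_{ui}(X_u,\boldsymbol z)$ whenever $i\in\mathcal U_u\cup\mathcal O_u$.*

*(b) For every $A$, the NTLRP is a policy. Under it, $\ell_i\le\max_{e\ni i}g_{ei}(\boldsymbol z)$ for every piece $i$ and every $\boldsymbol z$. In particular, $f_t\le G_t$.*

**Proof:** See Appendix A.

### 3.3 Bound on the Minimax Cost

In Sections 3.3 and 3.4, the cost terms are nonnegative, as they are in (1).

Consider a link $e=(u,i,j)$ and two scenarios $\boldsymbol z^i,\boldsymbol z^j$ that agree in their first $K_u$ coordinates. Any policy chooses the same $X_u$ in both. Proposition 1(a) therefore gives

$$\sum_{l\in e}\frac{f_{t(l)}(\boldsymbol z^l)}{\alpha_l}\ \ge\ \Delta_e,\qquad\text{where }\ \Delta_e=D_{ui}(\boldsymbol z^i)-D_{uj}(\boldsymbol z^j).\tag{4}$$

For a root link, (4) holds with $\Delta_e=-\epsilon_iD_{0i}(\boldsymbol z^i)$.

The quantity $\Delta_e$ is an affine function of distinct scalar variables, with constant term $\Delta_e^0$. We call these variables the *exposures* of $e$. Each has a factor index $k$, a coefficient $\gamma$, which may be zero, and a set $H$ of ends whose scenarios contain it:

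| Link | Factor | Coefficient $\gamma$ | Ends $H$ |
|---|---|---|---|
| $(u,i,j)$ | $k\le K_u$ | $D_i^k-D_j^k$ | $\{i,j\}$ |
| $(u,i,j)$ | $k>K_u$ | $D_i^k$ | $\{i\}$ |
| $(u,i,j)$ | $k>K_u$ | $-D_j^k$ | $\{j\}$ |
| $(0,i)$ | any $k$ | $-\epsilon_iD_i^k$ | $\{i\}$ |

We test (4) only on scenarios in which one exposure equals $\pm J$ and all the others vanish. The jump size $J$ ranges over $\mathcal J=\{1,2,4,\dots,2^m\}$. This leads to the linear program

$$\begin{aligned}Z_{LP}=\min\ &\sum_t\rho_t+\sum_k\mu_k\\ \text{s.t. }&\sum_{i\in e}\frac{\rho_{t(i)}}{\alpha_i}+\sum_{i\in H}\frac{\phi_{t(i)kJ}}{\alpha_i}\ge\Delta_e^0+|\gamma|J&&\text{for each exposure }(e,k,\gamma,H)\text{ and }J\in\mathcal J,\\ &\sum_t\phi_{tkJ}\le\mu_kJ^2&&\text{for each }k\text{ and }J\in\mathcal J,\\ &\rho,\phi,\mu\ge0.\end{aligned}\tag{5}$$

Here $\rho_t$ is a base cost for term $t$, and $\phi_{tkJ}$ is its extra cost when factor $k$ jumps by $J$. The variable $\mu_k$ prices the variance of factor $k$.

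To fix $m$, let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme values of $\alpha_i$, and let $\Delta_{\max}=\max_e|\Delta_e^0|$. Let $\gamma_{\max}$ and $\gamma_{\min}$ be the largest and the smallest nonzero value of $|\gamma|$. The point

$$\rho_t=\alpha_{\max}\Delta_{\max},\qquad\phi_{tkJ}=\alpha_{\max}\gamma_{\max}J,\qquad\mu_k=T\alpha_{\max}\gamma_{\max}$$

is feasible for every $m$. Hence $Z_{LP}\le\bar Z=T\alpha_{\max}(\Delta_{\max}+N\gamma_{\max})$. We take the least $m\ge0$ with

$$2^m\ge\frac{2\,(2\bar Z/\alpha_{\min}+\Delta_{\max})}{\gamma_{\min}},\tag{6}$$

and we take $m=0$ if every $\gamma$ is zero. For rational data, the size of (5) is polynomial in the input length.

**Proposition 2** *For a cumulative system with nonnegative cost terms, there is a distribution $\mathrm P^*\in\mathcal I$ such that*

$$Z_{LP}\le22\,Z_{STOC}(\mathrm P^*).$$

**Proof:** See Appendix B.

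The distribution $\mathrm P^*$ is read from the dual of (5). The bound applies even to a manager who is told $\mathrm P^*$ in advance.

### 3.4 A Tractable Policy with a Performance Guarantee

We now construct an NTLRP from an optimal solution of (5). Put

$$\bar\rho_t=\rho_t+\sum_k\phi_{tk1},\qquad\delta_e=\sum_{i\in e}\frac{\bar\rho_{t(i)}}{\alpha_i}-\Delta_e^0.$$

Then $\sum_t\bar\rho_t\le Z_{LP}$. The constraints with $J=1$ give $\delta_e\ge|\gamma|$ for every exposure of $e$.

For an exposure with $\gamma\ne0$, let $J$ be the power of two that satisfies

$$2\delta_e\le|\gamma|J<4\delta_e.\tag{7}$$

It belongs to $\mathcal J$, by (6) and because $\delta_e\ge|\gamma|$. The corresponding constraint of (5) gives

$$\sum_{i\in H}\frac{\phi_{t(i)kJ}}{\alpha_i}\ge|\gamma|J-\delta_e\ge\frac{|\gamma|J}2.$$

Since $|H|\le2$, some $i\in H$ satisfies

$$\alpha_i|\gamma|J\le4\phi_{t(i)kJ}.\tag{8}$$

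We choose one such end and call it the *owner* of the exposure. For $e=(u,i,j)$ and $k\le K_u$, set

$$A_e^0=D_{ui}^0-\frac{\bar\rho_{t(i)}}{\alpha_i}+\frac{\delta_e}2,\qquad A_e^k=\begin{cases}D_j^k&\text{if }i\text{ owns the exposure of factor }k,\\ D_i^k&\text{otherwise.}\end{cases}\tag{9}$$

This choice divides the slack $\delta_e$ equally between the two ends and places the entire effect of each observed factor on its owner.

**Theorem 1** *Consider a cumulative system with nonnegative cost terms, and let*

$$\Gamma=17+384\,\lceil\log_2(32N)\rceil\ln M.$$

*The NTLRP defined by (9) satisfies*

$$\sup_{\mathrm P\in\mathcal M}\mathrm E_{\mathrm P}\Big(\sum_tf_t\Big)\ \le\ \Gamma Z_{LP}\ \le\ 22\,\Gamma\,Z(\mathcal I)\ \le\ 22\,\Gamma\,Z(\mathcal M).$$

*For rational data, it is computed by a deterministic polynomial time algorithm. In particular, in the inventory model (1), it is an $O(\log T\log N)$-approximation of the minimax cost under both $\mathcal I$ and $\mathcal M$.*

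**Proof:** See Appendix C.

**Remark 1:** The theorem also gives $Z(\mathcal M)\le22\Gamma Z_{STOC}(\mathrm P^*)$. Up to logarithms, one finitely supported product distribution, announced in advance, is as costly as the entire martingale family.

**Remark 2:** The families $\mathcal I$ and $\mathcal M$ impose no support constraints, so they contain distributions under which demand can be negative. If supports or directional deviations are also known, the upper bound $\Gamma Z_{LP}$ remains valid. We do not claim the same ratio against the minimax cost of that smaller family.

### 3.5 Exact Solution of the Period-wise Model

For the period-wise cost, supports and convex moment information can be used without any loss.

**Theorem 2** *For any cumulative system and any family $\mathcal F$ satisfying Assumption C,*

$$Z_{PW}(\mathcal F)=\inf_A\ \sum_t\sup_{\mathrm P\in\mathcal F}\mathrm E_{\mathrm P}\big(G_t(\tilde{\boldsymbol z})\big).\tag{10}$$

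*The objective is convex in $A$ and bounds the period-wise cost of the corresponding NTLRP. If the cost terms are nonnegative, the infimum is attained, and the resulting NTLRP minimizes the period-wise cost over all policies.*

**Proof:** See Appendix D.

Problem (10) is static. Each summand is the worst-case expectation of a maximum of at most $M$ affine functions.

For example, let $\mathcal F$ consist of the zero mean distributions on a polyhedron $\mathcal W$ with covariance at most $\boldsymbol\Sigma$. Suppose that $\boldsymbol\Sigma\succ0$ and that $\boldsymbol 0$ is interior to $\mathcal W$. Strong duality for moment problems [7, 19] turns (10) into

$$\begin{aligned}\inf\ &\sum_t\big(r_t+\operatorname{tr}(\boldsymbol Q_t\boldsymbol\Sigma)\big)\\ \text{s.t. }&r_t+\boldsymbol q_t'\boldsymbol z+\boldsymbol z'\boldsymbol Q_t\boldsymbol z\ge g_{ei}(\boldsymbol z)&&\text{for all }\boldsymbol z\in\mathcal W\text{ and all ends with }t(i)=t,\\ &\boldsymbol Q_t\succeq0&&t=1,\dots,T,\end{aligned}$$

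in the variables $A,r_t,\boldsymbol q_t,\boldsymbol Q_t$. Each constraint of the first kind says that a convex quadratic function is nonnegative on a polyhedron. By Lagrangian duality, it is a linear matrix inequality of order $N+1$. The inventory model thus becomes a semidefinite program with $O(T^3)$ such inequalities.

**Remark 3:** Let $\mathcal F$ consist of the zero mean distributions with covariance at most $\boldsymbol\Sigma$ that obey the bound $\mathrm E((y_0+\boldsymbol y'\tilde{\boldsymbol z})^+)\le\pi(y_0,\boldsymbol y)$ of Chen and Sim [4] for all $(y_0,\boldsymbol y)$. This family satisfies Assumption C and contains every distribution allowed in [18]. The TLRP bound of [18] is derived from this inequality alone, one term at a time. Hence, if purchase costs are nonnegative and nonincreasing, that bound is at least (10) plus the omitted constant. We do not claim that (10) is tractable for this particular family.

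**Remark 4:** Under Assumption C alone, computing the minimax cost $Z(\mathcal F)$ is NP-hard. Take all zero mean distributions on $[-1,1]^N$, zero capacities, and one term $|z_k-z_l|$ for each edge of a graph. Then $Z(\mathcal F)$ is twice the size of a maximum cut.

## 4 Other Extensions

### 4.1 Supply Chain Networks

Consider a serial or assembly system with a lead time $L_r$ and order capacities at each stage $r$. Stage 1 faces the demand. Let $X_t^r$ be the cumulative orders of stage $r$. Orders placed too late to reach the customer are excluded.

The capacities bound $X_t^r-X_{t-1}^r$. If stage $r$ supplies stage $r'$, material availability bounds $X_t^{r'}-X_{t-L_r}^r$ by a constant determined by the initial stocks. All of these are difference constraints. We list the decisions by period, with upstream stages first, and let $w$ be the shortest path distances in the constraint graph.

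Let $y_t^r$ be the echelon net inventory of stage $r$, which is one cumulative order less an affine function of $\boldsymbol z$. Suppose that the echelon holding costs are $h_t^r>0$, that $b_t>0$, and that there are no separate purchase costs. With $\hat h_t=\sum_rh_t^r$, the cost of period $t$ is

$$\sum_rh_t^ry_t^r+(b_t+\hat h_t)(y_t^1)^-.\tag{11}$$

With one term for each stage and period, this is a cumulative system. Theorem 2 therefore identifies the optimal value when the worst case is taken separately for each stage and period.

For the minimax cost, replace each $h_t^ry_t^r$ in (11) by $h_t^r(y_t^r)^+$. The constant zero is a piece attached to $X_0$, so the result is a cumulative system with nonnegative terms. The modified cost is at least (11). Since $y_t^r\ge y_t^1$, the cost (11) is in turn at least $\sum_rh_t^r(y_t^r)^++b_t(y_t^1)^-$. Theorem 1 therefore gives the ratio

$$22\,\Gamma\,\max_t\big(1+\hat h_t/b_t\big)$$

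for capacitated serial and assembly systems. The number of stages enters $\Gamma$ only logarithmically. Distribution systems have constraints on sums of orders and are not covered.

### 4.2 Wasserstein Ambiguity

Let $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_Q$ be sample paths in a compact convex set $\mathcal W$, and let $\theta\ge0$. Let $\hat{\mathcal F}$ be the set of laws of $(\tilde q,\tilde{\boldsymbol z})$ such that $\tilde q$ is uniform on $\{1,\dots,Q\}$, $\tilde{\boldsymbol z}\in\mathcal W$ and $\mathrm E\|\tilde{\boldsymbol z}-\hat{\boldsymbol z}_{\tilde q}\|\le\theta$. The marginal laws of $\tilde{\boldsymbol z}$ form the Wasserstein ball $\mathcal F$ of [14].

This ball need not satisfy Assumption C. To handle it, make $Q$ copies of every piece, labeled $1,\dots,Q$, and form the links of the enlarged system. Let $G_{tq}$ be the maximum of $g_{ei}$ over the ends of term $t$ whose piece has label $q$.

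**Theorem 3** *For any cumulative system and the Wasserstein ball $\mathcal F$ above,*

$$Z_{PW}(\mathcal F)=\inf_A\ \sum_t\sup_{\mathrm P\in\hat{\mathcal F}}\mathrm E_{\mathrm P}\big(G_{t\tilde q}(\tilde{\boldsymbol z})\big).$$

*For every $A$, the objective bounds the period-wise cost of the NTLRP of the enlarged system.*

**Proof:** See Appendix E.

The policy does not observe the label. In the inventory model it uses $O(Q^2T^3)$ affine functions.

## 5 Comparison of Policies

A TLRP orders $x_v=\min\{\max\{x_v^0+\boldsymbol x_v'\boldsymbol z,0\},S_v\}$, using only the factors observed so far. The next result concerns its actual cost, so it cannot be avoided by sharpening the bounds used to select the coefficients.

**Theorem 4** *For every $T\ge3$, there is an instance with one factor, $L=0$, $c_t=0$, $h_t=b_t=1$ and $S_t=\infty$, in which*

$$Z(\mathcal I)\le\frac1{4(T-2)},$$

*while every TLRP has worst-case expected cost at least $3/64$ over $\mathcal I$.*

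**Proof:** See Appendix F.

On these instances, the best TLRP costs at least $3(T-2)/16$ times the optimum. The policy of Theorem 1 costs $O(\log T)$ times the optimum.

## 6 Conclusions

Multi-period inventory control with ambiguous factor-based demand admits tractable policies with guarantees against all non-anticipative policies. When independent or martingale difference factors are described only by their means and variances, one linear program approximates the minimax cost within $O(\log T\log N)$. When the worst case is taken period by period under Assumption C, the same class of policies is exactly optimal.

The constants in Theorem 1 are large and have not been optimized, and we have not tested the policy numerically. It remains open whether a constant ratio can be achieved in polynomial time, and what ratio is possible for the minimax cost when supports or directional deviations are also known.

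## A Proof of Proposition 1

**Proof:** Part (a) follows from $X_u-w(v,u)\le X_v\le X_u+w(u,v)$ with $v=v(i)$.

For part (b), suppose that $X_0,\dots,X_{v-1}$ satisfy (2). For $u,u'<v$,

$$X_u-X_{u'}\le w(u',u)\le w(u',v)+w(v,u).$$

Thus the lower limit in (3) does not exceed the upper limit, and $X_0,\dots,X_v$ satisfy (2). The decisions are non-anticipative because $K_v$ is nondecreasing.

With $Y_0=0$, we claim that

$$\min_{u\le v}\big(Y_u+w(u,v)\big)\le X_v\le\max_{u\le v}\big(Y_u-w(v,u)\big).\tag{12}$$

This is clear for $v=0$. For $v\ge1$, (3) shows that $X_v$ is at most $Y_v$ or at most $X_u-w(v,u)$ for some $u<v$. In the second case, induction gives some $u'\le u$ with

$$X_v\le Y_{u'}-w(u,u')-w(v,u)\le Y_{u'}-w(v,u').$$

Likewise, $X_v$ is at least $Y_v$ or at least $X_u+w(u,v)$ for some $u<v$, and the lower bound follows in the same way.

By (12), each piece satisfies

$$\ell_i\le\max\{\ell_{ui}(Y_u,\boldsymbol z):u\text{ such that }i\in\mathcal U_u\cup\mathcal O_u\}.$$

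The entry for $u=0$, if present, is the function $g_{ei}$ of a root link. For $u\ge1$, $i\in\mathcal U_u$ and $j\in\mathcal O_u$, the definition of $Y_u$ gives

$$\min_{j'}A_{(u,i,j')}\le Y_u\le\max_{i'}A_{(u,i',j)}.$$

Since $\ell_{ui}$ decreases and $\ell_{uj}$ increases in its first argument, the result follows. ■

## B Proof of Proposition 2

**Proof:** Index the first group of constraints in (5) by $\tau=(e,k,\gamma,H,J)$, and write $\beta_\tau=\Delta_e^0+|\gamma|J$. The program is feasible and bounded. By duality, there are $\lambda_\tau\ge0$ and $\omega_{kJ}\ge0$ with $Z_{LP}=\sum_\tau\lambda_\tau\beta_\tau$ and

$$\sum_\tau\ \sum_{i\in e:\,t(i)=t}\frac{\lambda_\tau}{\alpha_i}\le1,\qquad\nu_{tkJ}\le\omega_{kJ},\qquad\sum_J\omega_{kJ}J^2\le1.\tag{13}$$

Here $\nu_{tkJ}$ is the sum of $\lambda_\tau/\alpha_i$ over the constraints $\tau$ with factor $k$ and size $J$, and over the ends $i\in H$ with $t(i)=t$. The first inequality implies $\sum_{k,J}\nu_{tkJ}\le1$.

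*The distribution.* Increase each $\omega_{k1}$ until $\sum_J\omega_{kJ}J^2=1$. This preserves (13), and $\sum_J\omega_{kJ}\le1$. Under $\mathrm P^*$, let the factors be independent, with $\tilde z_k$ equal to each of $J$ and $-J$ with probability $\omega_{kJ}/2$, and equal to zero otherwise. Then $\mathrm P^*\in\mathcal I$.

With the convention $0/0=0$, define

$$R_t(\boldsymbol z)=\sum_k\sum_J\frac{\nu_{tkJ}}{\omega_{kJ}}\,\mathbf 1\{|z_k|=J\}.$$

Each factor contributes at most one to $R_t$, and $\mathrm E_{\mathrm P^*}(R_t)\le1$.

*One constraint.* Fix any policy and a constraint $\tau$ with $\lambda_\tau>0$. Then $\omega_{kJ}>0$. Set the exposure of $\tau$ equal to $\sigma J$, where $\sigma=\pm1$ and $\sigma\gamma=|\gamma|$. Draw every other exposure of $e$ independently from the marginal law of its factor under $\mathrm P^*$.

This produces scenarios $\tilde{\boldsymbol z}^i$, $i\in e$, to which (4) applies. For $i\notin H$, the law of $\tilde{\boldsymbol z}^i$ is $\mathrm P^*$. For $i\in H$, it is $\mathrm P^*$ conditioned on $z_k=\sigma J$, and its density with respect to $\mathrm P^*$ is at most $2\cdot\mathbf 1\{|z_k|=J\}/\omega_{kJ}$.

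In both cases, factor $k$ contributes at most one to $R_{t(i)}(\tilde{\boldsymbol z}^i)$, and the other factors contribute at most one in expectation. By Markov's inequality, $R_{t(i)}(\tilde{\boldsymbol z}^i)>5$ has probability at most $1/4$. Hence the event

$$\mathcal B=\{R_{t(i)}(\tilde{\boldsymbol z}^i)\le5\text{ for all }i\in e\}$$

has probability at least $1/2$.

This event depends only on absolute values, and the random exposures are independent and symmetric. Therefore $\mathrm E(\Delta_e\mathbf 1_{\mathcal B})=\beta_\tau\Pr(\mathcal B)$. If $\beta_\tau\ge0$, then (4) and $f_t\ge0$ give

$$\frac{\beta_\tau}2\le\sum_{i\in e}\frac1{\alpha_i}\mathrm E\Big(f_{t(i)}(\tilde{\boldsymbol z}^i)\,\mathbf 1\{R_{t(i)}(\tilde{\boldsymbol z}^i)\le5\}\Big).\tag{14}$$

If $\beta_\tau<0$, then (14) is trivial.

*Summation.* Multiply (14) by $\lambda_\tau$, sum over $\tau$, and express every expectation under $\mathrm P^*$. In term $t$, the ends outside $H$ have total weight at most one, by (13). The ends in $H$ have total weighted density at most $2R_t$. Thus

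$$\frac{Z_{LP}}2\le\sum_t\mathrm E_{\mathrm P^*}\Big(f_t\,\mathbf 1\{R_t\le5\}\,(1+2R_t)\Big)\le11\,\mathrm E_{\mathrm P^*}\Big(\sum_tf_t\Big).$$

Taking the infimum over policies completes the proof. ■

## C Proof of Theorem 1

We use Nemirovski's inequality in its martingale form. If $\tilde{\boldsymbol\xi}_1,\dots,\tilde{\boldsymbol\xi}_N$ are square integrable martingale differences in $\Re^M$ with $M\ge3$, then

$$\mathrm E\Big\|\sum_k\tilde{\boldsymbol\xi}_k\Big\|_\infty^2\le6\ln M\sum_k\mathrm E\|\tilde{\boldsymbol\xi}_k\|_\infty^2.\tag{15}$$

Indeed, for $p\ge2$, the function $\psi=\|\cdot\|_p^2$ satisfies

$$\psi(\boldsymbol x+\boldsymbol y)\le\psi(\boldsymbol x)+\nabla\psi(\boldsymbol x)'\boldsymbol y+(p-1)\psi(\boldsymbol y);$$

see [8]. Along a martingale, the linear terms have mean zero. Taking $p=2\ln M$ and using $\|\boldsymbol y\|_\infty^2\le\|\boldsymbol y\|_p^2\le3\|\boldsymbol y\|_\infty^2$ gives (15).

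**Proof:** The running time follows from the size of (5) and the explicit formula (9). The last two inequalities of the theorem follow from Proposition 2 and $\mathrm P^*\in\mathcal I\subseteq\mathcal M$. By Proposition 1(b), it remains to prove that $\sum_t\mathrm E_{\mathrm P}(G_t)\le\Gamma Z_{LP}$ for every $\mathrm P\in\mathcal M$.

*The functions at the ends.* For an end $a=(e,i)$ of term $t$, put $s_a=\alpha_i\delta_e/2\ge0$. If $e$ has two ends, (9) gives $g_a^0=\bar\rho_t-s_a$ at each of them. If $e$ is a root link, then $g_a^0=\bar\rho_t-2s_a$. In either case,

$$g_a(\boldsymbol z)\le\bar\rho_t-s_a+\sum_kg_a^kz_k.$$

By (9), $g_a^k=\alpha_i\gamma$ if $a$ owns an exposure with factor $k$ and coefficient $\gamma$, and $g_a^k=0$ otherwise. Hence, by (7) and (8), each nonzero $g_a^k$ has a size $J=J_{ak}\in\mathcal J$ such that

$$|g_a^k|J\le8s_a,\qquad|g_a^k|J\le4\phi_{tkJ}.\tag{16}$$

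An end with $s_a=0$ satisfies $g_a\le\bar\rho_t$, so we omit it below. Empty maxima are zero.

*Splitting the increments.* For $g_a^k\ne0$ and $J=J_{ak}$, write

$$g_a^k\tilde z_k=\xi_{ak}^{\rm s}+\xi_{ak}^{\rm m}+\xi_{ak}^{\rm l}.$$

The small, medium and large parts are its restrictions to the events

$$|\tilde z_k|\le\frac J{32N},\qquad\frac J{32N}<|\tilde z_k|\le J,\qquad|\tilde z_k|>J,$$

respectively. If $g_a^k=0$, all three parts are zero. Let a bar denote subtraction of the conditional mean given $\tilde z_1,\dots,\tilde z_{k-1}$. Since $\mathrm P\in\mathcal M$, the three centered parts also sum to $g_a^k\tilde z_k$.

By (16), $|\xi_{ak}^{\rm s}|\le s_a/(4N)$, so $\sum_k\bar\xi_{ak}^{\rm s}\le s_a/2$. Put $V_a=\sum_k\bar\xi_{ak}^{\rm m}$, and note that $V_a-s_a/2\le V_a^2/(2s_a)$. Therefore, with maxima taken over the ends of term $t$,

$$G_t\le\bar\rho_t+\frac12\max_a\frac{V_a^2}{s_a}+\sum_k\max_a|\bar\xi_{ak}^{\rm l}|.\tag{17}$$

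*Medium parts.* Apply (15) to the vectors $(\bar\xi_{ak}^{\rm m}/\sqrt{s_a})_a$. By the triangle inequality and conditional Jensen's inequality, centering multiplies the expected squared norm by at most four. Thus

$$\frac12\,\mathrm E\max_a\frac{V_a^2}{s_a}\le12\ln M\sum_k\mathrm E\max_a\frac{(\xi_{ak}^{\rm m})^2}{s_a}.$$

Multiplying the two inequalities in (16) gives $(g_a^k)^2/s_a\le32\phi_{tkJ}/J^2$. Consequently,

$$\max_a\frac{(\xi_{ak}^{\rm m})^2}{s_a}\le32\,\tilde z_k^2\sum_{J\in\mathcal J:\ |\tilde z_k|\le J<32N|\tilde z_k|}\frac{\phi_{tkJ}}{J^2}.$$

The range of summation does not depend on $t$, and it contains at most $\lceil\log_2(32N)\rceil$ powers of two. Now sum over $t$, and use $\sum_t\phi_{tkJ}\le\mu_kJ^2$ and $\mathrm E(\tilde z_k^2)\le1$. The medium parts in (17) contribute at most

$$384\,\lceil\log_2(32N)\rceil\ln M\sum_k\mu_k$$

in expectation.

*Large parts.* By (16),

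$$\sum_t\max_a|\xi_{ak}^{\rm l}|\le4|\tilde z_k|\sum_{J\in\mathcal J:\,J<|\tilde z_k|}\ \sum_t\frac{\phi_{tkJ}}J\le4\mu_k|\tilde z_k|\sum_{J\in\mathcal J:\,J<|\tilde z_k|}J\le8\mu_k\tilde z_k^2.$$

Centering at most doubles the expected norm, so the large parts contribute at most $16\sum_k\mu_k$.

Finally, $\sum_t\bar\rho_t\le Z_{LP}$ and $\sum_k\mu_k\le Z_{LP}$. Adding the three contributions gives $\sum_t\mathrm E_{\mathrm P}(G_t)\le\Gamma Z_{LP}$. ■

## D Proof of Theorem 2

**Proof:** Denote the right side of (10) by $Z^*$. Its objective is finite and convex in $A$. Proposition 1(b) shows that it bounds the period-wise cost of the NTLRP, so $Z_{PW}\le Z^*$. For the converse, we may assume that $Z^*>-\infty$.

*Reduction to finitely many scenarios.* Let $\mathcal K_t$ be the set of vectors $(p_a,p_a\boldsymbol\zeta_a)_a$, indexed by the ends of term $t$, for which $p$ is a probability vector and the distribution with mass $p_a$ at $\boldsymbol\zeta_a$ belongs to $\mathcal F$. We claim that

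$$\sup_{\mathrm P\in\mathcal F}\mathrm E_{\mathrm P}(G_t)=\sup_{\mathcal K_t}\sum_ap_ag_a(\boldsymbol\zeta_a).\tag{18}$$

The inequality $\ge$ holds because $G_t\ge g_a$. For the reverse inequality, take $\mathrm P\in\mathcal F$ and let $\tilde a$ be the first end attaining the maximum in $G_t(\tilde{\boldsymbol z})$. Put $p_a=\mathrm P(\tilde a=a)$ and $\boldsymbol\zeta_a=\mathrm E(\tilde{\boldsymbol z}\mid\tilde a=a)$. Assumption C places this vector in $\mathcal K_t$. Since each $g_a$ is affine, $\mathrm E_{\mathrm P}(G_t)=\sum_ap_ag_a(\boldsymbol\zeta_a)$.

The set $\mathcal K_t$ is convex. To see this, mix the joint laws of the index and the scenario for two of its points, and replace the scenario by its conditional mean given the index. The resulting law lies in $\mathcal F$ and represents the desired convex combination.

The set $\mathcal K_t$ is also compact. If $C$ bounds $\mathrm E\|\tilde{\boldsymbol z}\|_2^2$ on $\mathcal F$, then $\|p_a\boldsymbol\zeta_a\|_2^2\le Cp_a$. Hence $\mathcal K_t$ is bounded, and $p_a\boldsymbol\zeta_a\to\boldsymbol 0$ whenever $p_a\to0$. Along a convergent sequence, the scenarios with positive limiting mass converge. The associated distributions therefore converge weakly, and their limit lies in $\mathcal F$.

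*Exchanging the infimum and the maximum.* For $\kappa\in\prod_t\mathcal K_t$, let $\Phi(A,\kappa)=\sum_ap_ag_a(\boldsymbol\zeta_a)$, summed over all ends. This function is continuous and affine in each argument, and $\kappa$ ranges over a compact convex set. By (18) and Sion's minimax theorem [20], some $\kappa$ satisfies $Z^*=\inf_A\Phi(A,\kappa)$. For this $\kappa$,

$$\Phi(A,\kappa)=\Phi(0,\kappa)+\sum_{e=(u,i,j)}\Big(\alpha_jp_{ej}A_e(\boldsymbol\zeta_{ej})-\alpha_ip_{ei}A_e(\boldsymbol\zeta_{ei})\Big).$$

The infimum is finite, so each summand vanishes for every affine function $A_e$ of the first $K_u$ factors. Consequently $Z^*=\Phi(0,\kappa)$ and $\alpha_ip_{ei}=\alpha_jp_{ej}$. Whenever these weights are positive, $\boldsymbol\zeta_{ei}$ and $\boldsymbol\zeta_{ej}$ agree in their first $K_u$ coordinates.

*The bound for an arbitrary policy.* Let $\mathrm P_t\in\mathcal F$ be the distribution that $\kappa$ assigns to term $t$. For any policy, Proposition 1(a) gives

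$$\sum_t\mathrm E_{\mathrm P_t}(f_t)\ge\Phi(0,\kappa)+\sum_{e=(u,i,j)}\Big(\alpha_jp_{ej}X_u(\boldsymbol\zeta_{ej})-\alpha_ip_{ei}X_u(\boldsymbol\zeta_{ei})\Big).$$

Every summand vanishes, because $X_u$ depends only on the first $K_u$ factors. Hence $Z_{PW}\ge Z^*$.

*Attainment.* If the cost terms are nonnegative, then $G_t\ge0$ by Proposition 1(b). For $e=(u,i,j)$, it follows that

$$|A_e|\le G_{t(i)}/\alpha_i+G_{t(j)}/\alpha_j+|D_{ui}|+|D_{uj}|.$$

The sublevel sets of the objective in (10) are therefore bounded in the seminorm $\sum_e\sup_{\mathrm P\in\mathcal F}\mathrm E_{\mathrm P}|A_e|$. The objective is also Lipschitz in this seminorm. It thus defines a continuous function with compact sublevel sets on the finite-dimensional quotient by the null space, and it attains its minimum. ■

## E Proof of Theorem 3

**Proof:** Proposition 1(b) holds for each piece separately. Every label carries a copy of every piece, so $f_t\le G_{tq}$ for all $q$. This proves the upper bound.

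For the converse, define $\mathcal K_t$ as in Appendix D, now requiring that the distribution with mass $p_a$ at $(q(a),\boldsymbol\zeta_a)$ belong to $\hat{\mathcal F}$. Here $q(a)$ is the label of the end $a$.

The set $\hat{\mathcal F}$ is convex and weakly compact. By Jensen's inequality, it is preserved when $\tilde{\boldsymbol z}$ is replaced by its conditional mean given an index that determines $\tilde q$. Since an end determines its label, the arguments of Appendix D show that $\mathcal K_t$ is convex and compact. They also give (18) for $G_{t\tilde q}$, once the maximizing end is chosen among those with label $\tilde q$.

The minimax step is unchanged. In the final step, take $\mathrm P_t$ to be the marginal law of the scenario, which belongs to $\mathcal F$. ■

## F Proof of Theorem 4

**Proof:** Let $B=T-2$. The initial inventory is zero, and the single factor $z$ is observed at the end of period 1. The demands are $d_2=B+z$, $d_3=B-z$, and zero in all other periods. Thus $D_1=0$, $D_2=B+z$, and $D_t=2B$ in each of the $B$ periods $t\ge3$.

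Consider the policy with $X_1=0$, $X_2=\min\{(B+z)^+,2B\}$, and $X_t=2B$ for $t\ge3$. Its total cost is $(|z|-B)^+\le z^2/(4B)$. Hence $Z(\mathcal I)\le1/(4B)$.

Without capacities, every order of a TLRP is a nonnegative convex function of $z$. If $|X_2(z)-B-z|>1/4$ at $z=1$ or at $z=-1$, then the uniform distribution on $\{-1,1\}$ gives an expected cost of at least $1/8$.

Otherwise, the secant slope of $X_2$ on $[-1,1]$ is at least $3/4$. Convexity and nonnegativity give

$$X_2(4B)\ge B+\tfrac34+\tfrac34(4B-1)=4B,\qquad X_2(0)\le B+\tfrac14,\qquad X_2(-4B)\ge0.$$

For $t\ge3$, the function $X_t-X_2$ is convex. Therefore

$$X_t(4B)+X_t(-4B)-2X_t(0)\ge2B-\tfrac12\ge\tfrac32B.$$

Since $f_t=|X_t-2B|$, it follows that $f_t(4B)+f_t(-4B)+2f_t(0)\ge3B/2$.

Let $\tilde z$ equal each of $4B$ and $-4B$ with probability $1/(32B^2)$, and zero otherwise. This distribution belongs to $\mathcal I$, and its mass at zero is at least $2/(32B^2)$. Hence $\mathrm E(f_t)\ge3/(64B)$ for each $t\ge3$. Summing over these $B$ periods gives $3/64$. ■
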